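\documentclass[12pt]{article}

\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{}{;}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sgn}{sgn}

\title{A Short Proof that the Sign Test is Unbiased}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
This paper gives a short proof of Cai's theorem that the sign test is unbiased when the observations are independent and share a median, but need not share a distribution. The original proof differentiates the power function and applies Hall's Marriage Theorem. We use two elementary facts instead. First, a biased sign is a mixture of a constant and a fair coin. Second, averaging the neighbouring terms of a symmetric U-shaped sequence leaves it symmetric and U-shaped. The argument allows for ties. It also gives the exact condition for strict unbiasedness and the exact limiting power, correcting two supplementary claims in the original statement. Cai's results on over-rejection under correlation follow by conditioning.
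\end{abstract}

\section{Introduction}

Randomization tests are attractive when there are few observations and these differ from one another. A leading example is inference with a small number of clusters, where each cluster supplies one estimate with its own variance \citep{crs2017}. In such settings one would like a finite sample guarantee on power as well as on size. The most basic guarantee is unbiasedness: under every alternative, the test should reject with probability at least its nominal level.

\cite{cai2021} established this property for the sign test with independent, heterogeneous observations. The difficulty lies in the two-sided test, because raising the median adds probability to one tail of the rejection region and removes it from the other. Cai writes the power as a sum over subsets of the sample, differentiates it, and telescopes the result. The remaining positive and negative terms are paired by a perfect matching in a regular bipartite graph, which Hall's Marriage Theorem supplies. The derivative is then integrated, and randomized tests are reached by interpolation. This is the only earlier proof that we know of.

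In this paper, we replace those steps with one observation. A sign with mean $d\geq0$ can be produced by forcing it to equal $+1$ with probability $d$ and tossing a fair coin otherwise. Once we condition on the number of forced signs, the heterogeneity is gone. It remains to see that forcing one more sign cannot make rejection less likely, and this is an induction with a one-line step. No derivatives, matchings or binomial coefficients appear, and no outside result is invoked.

The proof also shows exactly when the power exceeds the level, and what the power converges to against distant alternatives. The corresponding claims in \cite{cai2021} need additional conditions, which we identify in Remark \ref{remark--comparison}. As a further consequence, the over-rejection under correlation that Cai obtains by separate calculations turns out to be a special case of unbiasedness.

Several earlier results are related. Exactness of randomization tests goes back to \cite{hoeffding1952}. For identically distributed data, unbiasedness of the sign test is classical \citep[Section 4.9]{lr2005}, and \cite{hy2025} show that the whole path of absolute partial sums of the signs is stochastically increasing in their common bias. \cite{hoeffding1956} compares heterogeneous trials with identical trials of the same total mean, but finds the former to be less dispersed, which is the wrong direction for our purpose. Both of our ingredients are standard in other contexts. The constant-or-fair description of a biased sign is the one used to define the noise operator for Boolean functions \citep[Section 2.4]{odonnell2014}. The averaging step is a simple lattice case of the principle that convolution preserves symmetric unimodality \citep{wintner1938, birnbaum1948, anderson1955}. Our contribution is to notice that the two together prove the theorem.

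Section 2 defines the tests, Section 3 states the results and Section 4 concludes. The appendix gives the proofs in full.

\section{Set up and Notation}\label{section--setup}

We observe $X_1,\dots,X_q$ and test whether their common median $\mu$ equals $\mu_0$, at level $\alpha\in(0,1)$.\footnote{At $\alpha=0$ or $1$ the test never or always rejects, so its power equals $\alpha$.} With the convention $\sgn 0=0$, let
\[
Y_i=X_i-\mu_0,\qquad S(Y)=\sum_{i=1}^q\sgn Y_i,\qquad d_i=P(Y_i>0)-P(Y_i<0).
\]

\subsubsection*{Two-Sided Test}

Against $\mu\neq\mu_0$, the statistic is $T(Y)=|S(Y)|$. List the $M=2^q$ numbers $T(g_1Y_1,\dots,g_qY_q)$, for $g\in\{-1,1\}^q$, and let $c$ be the $\lceil(1-\alpha)M\rceil$-th smallest. Suppose that $M^+$ of them exceed $c$ and $M^0$ of them equal $c$. The test rejects with probability
\[
\phi_2(Y)=\begin{cases}
1 & \text{if } T(Y)>c,\\
(M\alpha-M^+)/M^0 & \text{if } T(Y)=c,\\
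0 & \text{if } T(Y)<c.
\end{cases}
\]
The choice of $c$ places the middle value in $[0,1]$.

\subsubsection*{One-Sided Test}

Against $\mu>\mu_0$, the same construction with $S$ in place of $T$ gives the test $\phi_1$. Thus the index $t\in\{1,2\}$ in $\phi_t$ counts the tails.

\medskip

We use the following notation for both tests, suppressing $t$. Let $R_n$ be a sum of $n$ independent fair signs, with support $D_n=\{-n,-n+2,\dots,n\}$ and $R_0=0$. If exactly $n$ of the $Y_i$ are nonzero, a uniformly random $g$ turns $S(Y)$ into a copy of $R_n$. Hence $c$, $M^+$ and $M^0$ depend on the data only through $n$, and $\phi_t(Y)=h_n(S(Y))$ for a function $h_n:D_n\to[0,1]$. By construction,
\[
E[h_n(R_n)]=\alpha,
\]
and $h_n(s)$ is a nondecreasing function of $|s|$ if $t=2$, and of $s$ if $t=1$. Finally, $h_n$ is not constant when $n\geq t$. Indeed, the constant would be $\alpha\in(0,1)$, whereas the statistic takes at least two values and the test randomizes at only one.

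\section{Results}

\subsection{Unbiasedness of the Sign Test}

We require neither continuity nor symmetry of the observations.

\begin{assumption}\label{assumption--independence}
The variables $X_1,\dots,X_q$ are independent, and $P(X_i\geq\mu)\geq\frac12$ and $P(X_i\leq\mu)\geq\frac12$ for every $i$.
\end{assumption}

The following is the sharp form of Proposition 1 of \cite{cai2021}, which is Theorem 2 in the first version of that paper.

\begin{proposition}\label{proposition--unbiased}
Let Assumption \ref{assumption--independence} hold. Suppose that $t=2$ and $\mu\neq\mu_0$, or that $t=1$ and $\mu>\mu_0$. Then:
\begin{itemize}
\item[(a)] $E[\phi_t(Y)]\geq\alpha$.
\item[(b)] The inequality is strict if and only if at least $t$ of the $d_i$ are nonzero. Moreover, $d_i\neq0$ whenever $\mu$ is the only median of $X_i$.
\item[(c)] As $|\mu-\mu_0|\to\infty$ with the laws of the $X_i-\mu$ held fixed,
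\[
E[\phi_t(Y)]\to\min\{1,\,2^q\alpha/t\}.
\]
If these laws have no atoms, the power is also nondecreasing in $|\mu-\mu_0|$ as $\mu$ moves away from $\mu_0$ on a given side.
\end{itemize}
\end{proposition}

Table \ref{table--triangle} shows the mechanism in an example. Its top row lists the values of the test, and every other entry is the average of the two above it. The last entry in row $k$ is then the rejection probability when $k$ signs are forced to be $+1$ and the others are fair. Each row is largest at its ends, so these last entries can only grow as we move up from $\alpha$ at the bottom. Without ties, the power against any alternative is a weighted average of them.

\begin{table}[ht]
\centering
\[
\begin{array}{c|ccccccccccc}
k\,\backslash\,s & -5&-4&-3&-2&-1&0&1&2&3&4&5\\ \hline
5 & .8& &0& &0& &0& &0& &\mathbf{.8}\\
4 & &.4& &0& &0& &0& &\mathbf{.4}& \\
3 & & &.2& &0& &0& &\mathbf{.2}& & \\
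2 & & & &.1& &0& &\mathbf{.1}& & & \\
1 & & & & &.05& &\mathbf{.05}& & & & \\
0 & & & & & &\mathbf{.05}& & & & &
\end{array}
\]
\caption{Rejection probability of the two-sided test with $q=5$ and $\alpha=0.05$, when the first $k$ signs sum to $s$ and the rest are fair.}
\label{table--triangle}
\end{table}

\begin{remark}\label{remark--comparison}
Part (a) is exactly Cai's statement. Parts (b) and (c) differ from the original ones only where those fail.

The original (b) asserts strictness as soon as one observation is continuously distributed around $\mu$, which we read as having positive density near $\mu$. Such an observation has a unique median, so our (b) confirms the claim for the one-sided test. It confirms it for the two-sided test whenever a second observation has $d_i\neq0$, in particular whenever $q\geq2$ and the medians are unique. Otherwise the claim is false. For example, take $\mu_0=0$, $\mu=1$ and $X_1\sim \mathrm N(1,1)$, with all other observations uniform on $[-2,-1]\cup[3,4]$. Their signs are fair, and $|1+R_{q-1}|$ has the same law as $|-1+R_{q-1}|$. The bias of the first sign is therefore irrelevant, and the power is exactly $\alpha$.

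The original (c) asserts that the power tends to $1$. By our (c), this holds if and only if $\alpha\geq t2^{-q}$. The test in Table \ref{table--triangle}, for instance, rejects with probability only $0.8$ even when all five signs agree.
\end{remark}

\begin{remark}
The conclusions carry over to approximate sign tests. Suppose a vector of estimators converges in distribution to independent, nondegenerate normal variables with common mean $\mu$. Since $\phi_t$ is bounded and constant on each open orthant, the rejection probability converges to its value under the limiting law. To that law, Proposition \ref{proposition--unbiased} applies with every $d_i\neq0$.
\end{remark}

\subsection{Size Distortion under Correlation}

To the sign test, a common shock looks like a shift in the median. Strict unbiasedness therefore implies over-rejection of a true null in the following model.

\begin{assumption}\label{assumption--factor}
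$Y_i=\lambda_iZ+\sqrt{1-\lambda_i^2}\,Z_i$, where $Z,Z_1,\dots,Z_q$ are independent standard normal variables, every $\lambda_i\in[0,1)$, and at least two $\lambda_i$ are positive.
\end{assumption}

\begin{proposition}\label{proposition--correlation}
Under Assumption \ref{assumption--factor}, $E[\phi_2(Y)]>\alpha$ for every $\alpha\in(0,1)$.
\end{proposition}

Taking every $\lambda_i=\sqrt\rho$ gives the equicorrelated model. Taking $\lambda_1=\lambda_2=\sqrt\rho$ and the rest zero gives a single correlated pair. \citet[Propositions 2 and 3]{cai2021} treats these two cases for $\alpha<0.25$.

\section{Conclusion}

Under any alternative with independent observations and a common median, the signs behave like fair coins of which a random number have been forced to agree. Each forced coin weakly raises the chance of rejection. This accounts for the unbiasedness of the sign test, for the cases of equality, and for its over-rejection in the presence of a common shock.

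\clearpage
\appendix

\section*{Appendices}

\section{Proofs}

We begin with samples in which $k$ signs equal $+1$ and $n-k$ are fair. Their rejection probability is
\[
\beta_n(k)=E[h_n(k+R_{n-k})],\qquad 0\leq k\leq n.
\]

\begin{lemma}\label{lemma--forcing}
We have $\alpha=\beta_n(0)\leq\beta_n(1)\leq\dots\leq\beta_n(n)$. Moreover, $\beta_n(k)>\alpha$ if and only if $k\geq t$.
\end{lemma}

\begin{proof}
We know that $\beta_n(0)=E[h_n(R_n)]=\alpha$. For $s\in D_k$, let $f_k(s)=E[h_n(s+R_{n-k})]$, so that $f_n=h_n$ and $\beta_n(k)=f_k(k)$. Conditioning on one fair sign gives
\begin{equation}\label{equation--average}
f_{k-1}(s)=\tfrac12\left[f_k(s-1)+f_k(s+1)\right].
\end{equation}
At $s=k-1$, this says that
\begin{equation}\label{equation--step}
\beta_n(k)-\beta_n(k-1)=\tfrac12\left[f_k(k)-f_k(k-2)\right].
\end{equation}

\medskip\noindent\emph{Two-sided case.}
Every $f_k(s)$ is a nondecreasing function of $|s|$. This holds for $f_n$. If it holds for $f_k$, then $f_{k-1}$ is even by \eqref{equation--average}, and for $s\geq0$ with $s,s+2\in D_{k-1}$,
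\[
f_{k-1}(s+2)-f_{k-1}(s)=\tfrac12\left[f_k(s+3)-f_k(s-1)\right]\geq0,
\]
because $s+3\geq|s-1|$. Since $k\geq|k-2|$ for $k\geq1$, it follows that \eqref{equation--step} is nonnegative.

At $k=1$, \eqref{equation--step} is zero because $f_1$ is even. At $k=2$, it is positive unless $f_2$ is constant. Now if $f_{k-1}$ is constant and $k\geq3$, then by \eqref{equation--average} the $k+1\geq4$ values of $f_k$ alternate as $u,v,u,v,\dots$. A nondecreasing function of $|s|$ has no value strictly above both its neighbours, so $u=v$. A constant $f_2$ would thus make $f_n=h_n$ constant, which it is not.

\medskip\noindent\emph{One-sided case.}
By \eqref{equation--average}, every $f_k$ is nondecreasing, so \eqref{equation--step} is nonnegative. At $k=1$ it is positive unless $f_1$ is constant. A nondecreasing sequence $u,v,u,\dots$ has $u=v$, so a constant $f_1$ would again make $h_n$ constant.
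\end{proof}

\subsection{Proof of Proposition \ref{proposition--unbiased}}

Since $\phi_2(-Y)=\phi_2(Y)$, we may assume that $\mu>\mu_0$. Then $P(Y_i>0)\geq P(X_i\geq\mu)\geq\frac12$, so $d_i\geq0$. Equality requires $P(Y_i>0)=P(Y_i<0)=\frac12$, which makes $\mu_0$ a second median of $X_i$. This proves the last sentence of (b).

Independently for each $i$, generate a sign that is
\[
\begin{array}{ll}
\text{tied (equal to $0$)} & \text{with probability } P(Y_i=0),\\
\text{forced (equal to $+1$)} & \text{with probability } d_i,\\
\text{free (a fair coin)} & \text{with probability } 2P(Y_i<0).
\end{array}
\]
These probabilities sum to one, and the result has the law of $\sgn Y_i$. Let $N$ count the signs that are not tied and $K$ those that are forced. Given $N=n$ and $K=k$, the sum of the signs is distributed as $k+R_{n-k}$. Hence
\begin{equation}\label{equation--mixture}
E[\phi_t(Y)]=E[\beta_N(K)].
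\end{equation}
By Lemma \ref{lemma--forcing}, this is at least $\alpha$, with strict inequality if and only if $P(K\geq t)>0$. As $K$ is a sum of independent Bernoulli$(d_i)$ variables, that happens exactly when at least $t$ of the $d_i$ are positive. This proves (a) and (b).

For (c), the probability that every $Y_i$ is positive tends to one as $\mu-\mu_0\to\infty$, so the power tends to $h_q(q)$. For such a sample, exactly $t$ sign changes give the statistic its largest value $q$. If $M\alpha\geq t$, then $c<q$ and $h_q(q)=1$. Otherwise $c=q$, $M^+=0$ and $M^0=t$, so $h_q(q)=M\alpha/t$. Lastly, without atoms we have $N=q$. Each $d_i$ is nondecreasing in $\mu-\mu_0$, so $K$ is stochastically nondecreasing, and \eqref{equation--mixture} is nondecreasing by Lemma \ref{lemma--forcing}. \qed

\subsection{Proof of Proposition \ref{proposition--correlation}}

Condition on $Z=z\neq0$. By symmetry we may take $z>0$. The $Y_i$ are then independent, every $d_i\geq0$, and $d_i>0$ whenever $\lambda_i>0$. Equation \eqref{equation--mixture} used only independence and $d_i\geq0$, so it holds conditionally, with $P(K\geq2)>0$. Lemma \ref{lemma--forcing} gives $E[\phi_2(Y)\mid Z=z]>\alpha$, and averaging over $Z$ completes the proof. \qed

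\end{document}
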